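# Memory limits for online inference on the optimal treatment value at exceptional laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much memory an online procedure needs for root-$n$ inference on the mean outcome under an optimal treatment rule. The setting is a balanced randomized trial with bounded outcomes, a regular design on $p$ covariates, an $s$-Hölder treatment effect and margin exponent $\alpha$, where $p/2<\alpha s<p$. Let $\rho$ bound the probability that the conditional treatment effect is zero, and let $\kappa=(p-\alpha s)/\{2(1+\alpha)s\}$. We prove that a one-pass estimator with uniformly root-$n$ risk needs at least order $\rho n^\kappa/\log n$ bits. We construct one that uses $O\{(1+\rho n^\kappa)\log^7n\}$ bits and, when the limiting variance is positive, gives asymptotically exact Wald intervals. The construction uses the model constants. If $\alpha\{s+\min(s,1)\}<p$, its memory bound also requires $\rho$ to exceed a negative power of $n$. Outside that case, which cannot occur for $s\le1$, polylogarithmic memory gives efficient inference at non-exceptional laws, whereas admitting all exceptional laws forces polynomial memory. Under the same conditions we find the minimax risk, up to logarithmic factors, for every memory above order $\log^7n$. Finally, if the number of bits times the number of passes is $o(n^\kappa/\log n)$, root-$n$ consistency fails at some fixed exceptional law.

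## 1. Introduction

The optimal value is the mean outcome in a population in which everyone receives the treatment that is best given their covariates. A law is called exceptional if the two treatments tie on a set of covariates of positive probability [Robins (2004)]. At such laws the optimal value generally has no regular estimator [Hirano and Porter (2012)].

Luedtke and van der Laan (2016) showed that root-$n$ confidence intervals (CIs) are available nonetheless. Their online one-step estimator, which builds on van der Laan and Lendle (2014), evaluates on each observation a rule learned from earlier ones. Its main requirement, their condition (C5), is that these rules have average regret $o_P(n^{-1/2})$. They verify this under a margin condition that leaves the probability of a tie unrestricted. Shi, Lu and Song (2020) later shortened the intervals by subagging, and Whitehouse et al. (2026) used smoothing to avoid repeated refitting. In all of these results, ties cost nothing in the rate.

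In their Section 6.2, Luedtke and van der Laan propose their estimator for data sets that are too large to store, and they discuss ways to reduce its memory. We study how far that reduction can go, for their estimator or any other.

We know of no earlier memory bounds for this parameter. Zhang and Simon (2021) and Quan and Lin (2022) determine, up to logarithmic factors, the memory needed for rate-optimal estimation of an entire regression function. There the output is itself large, whereas ours is a single number. Lower bounds with small outputs are known for uniformity testing [Diakonikolas et al. (2019)], correlation detection [Dagan and Shamir (2018)], planted sparse structures [Garg et al. (2026)] and entropy estimation [arXiv:2612.32352]. Our lower bounds use ideas from the first two papers, and from Jayram (2009) and Braverman et al. (2016).

In this work, we show that ties have a cost in memory. In the smoothness and margin model of Section 2, and subject to a restriction on very small tie probabilities when $s>1$, the memory needed for root-$n$ inference is $1+\rho n^\kappa$ up to logarithmic factors. It is therefore linear in the permitted tie probability $\rho$.

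The estimator that attains this bound stores only a crude rule. It estimates the regret of that rule by visiting randomly chosen small regions and then forgetting them. This adapts multilevel Monte Carlo for nested expectations [Giles and Goda (2019), Giles and Haji-Ali (2019)] to a stream whose covariates cannot be chosen. Refining only where the sign of the effect is in doubt is also familiar from active learning [Minsker (2012)].

### Organization of article

Section 2 defines the model and the memory constraint. Section 3 gives the minimax risk and an impossibility result at a fixed law. Section 4 explains informally why ties matter. Section 5 presents the estimator and its CI. Section 6 compares its memory with that of the online one-step estimator, and Section 7 lists what remains open. The proofs are in the Appendix.

## 2. Problem formulation

We observe i.i.d. copies $O_1,\ldots,O_n$ of $O=(W,A,Y)\sim P$. Here $W\in[0,1]^p$ has law $P_W$, the treatment $A\in\{0,1\}$ is a fair coin independent of $W$, and $Y\in[0,1]$. Define
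$$\bar Q(a,w)\triangleq E[Y\mid A=a,W=w],\qquad b(w)\triangleq\bar Q(1,w)-\bar Q(0,w).$$
The blip function $b$ is the regression on $W$ of $Z\triangleq(2A-1)(2Y-1)\in[-1,1]$.

A rule $d$ has value $\Psi_d(P)\triangleq E\bar Q(d(W),W)$. The rule $d^*\triangleq\mathbf 1\{b>0\}$ attains the optimal value $\Psi(P)$, and the regret of $d$ is
$$\Psi(P)-\Psi_d(P)=\int b\,(d^*-d)\,dP_W.$$
For a function $Q$, let
$$\tilde D(d,Q)(O)\triangleq2\,\mathbf 1\{A=d(W)\}\{Y-Q(A,W)\}+Q(d(W),W),$$
which has mean $\Psi_d(P)$. Put $D^*\triangleq\tilde D(d^*,\bar Q)-\Psi(P)$ and $\sigma^2(P)\triangleq\operatorname{Var}D^*(O)$.

For $\rho\in[0,1]$, the model $\mathcal M(\rho)$ consists of the laws that satisfy the following conditions.

- **(M1)** $P_W$ has a Lebesgue density bounded by $K$. For all $w$ in its support and $0<t\le1$, we have $\Pr(\|W-w\|_\infty\le t)\ge t^p/K$.
- **(M2)** With $\nu\triangleq\lceil s\rceil-1$, the function $b$ has a version on $\mathbb R^p$ whose derivatives of order at most $\nu$ are bounded by $K$, and whose derivatives of order $\nu$ are $(s-\nu)$-Hölder with constant $K$.
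- **(M3)** $\Pr(0<|b(W)|\le t)\le Kt^\alpha$ for all $t>0$.
- **(M4)** $\Pr(b(W)=0)\le\rho$.

Condition (M1) is a version of the strong density assumption of Audibert and Tsybakov (2007), and (M3) is the margin condition used by Luedtke and van der Laan. The class $\mathcal M(0)$ is exactly the set of non-exceptional laws in $\mathcal M(1)$.

Throughout, $K$ is at least a constant $K_0(p,s,\alpha)\ge1$, and
$$p/2<\alpha s<p.\tag{1}$$
The left inequality is what Theorem 8 of Luedtke and van der Laan needs to turn the sup-norm rate $(\log n/n)^{s/(2s+p)}$ into regret $o(n^{-1/2})$. The right inequality makes the exponent $\kappa$ below positive. Define
$$\kappa\triangleq\frac{p-\alpha s}{2(1+\alpha)s},\qquad\beta\triangleq\frac{(1+\alpha)s}{(2+\alpha)s+p}=\frac1{2(1+\kappa)},\qquad u\triangleq\min(s,1).$$
By (1), $1/3<\beta<1/2$. Unless stated otherwise, constants (including those in $\lesssim$ and $\asymp$) and the meaning of "large $n$" depend only on $p,s,\alpha,K$.

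An *$m$-bit one-pass algorithm*, $m\ge1$, keeps a state in $\{0,1\}^m$. The state after observation $i$ is an arbitrary measurable function of the previous state and $O_i$, and the output is a function of the last state. These functions may depend on $i$, $n$, the model and an independent random seed. Computing time is unrestricted. An *$r$-pass* algorithm reads the same sequence $r$ times. Let
$$\mathcal R_n(m,\rho)\triangleq\inf_{\hat\Psi}\sup_{P\in\mathcal M(\rho)}E_P|\hat\Psi-\Psi(P)|,$$
where the infimum is over $m$-bit one-pass estimators.

## 3. Necessary and sufficient memory for root-$n$ inference

Our upper bounds apply when $\rho\ge\rho_n^*$, where
$$\rho_n^*\triangleq\begin{cases}0,&\alpha(s+u)\ge p,\\ n^{-\alpha/\{3(1+\alpha)s\}},&\text{otherwise.}\end{cases}$$
By (1), $\rho_n^*=0$ whenever $s\le1$. For every $s$, any fixed $\rho>0$ eventually exceeds $\rho_n^*$.

**Theorem 1.** *There are constants $c,C>0$ such that, for large $n$, all $\rho\in[0,1]$ and all $m\ge1$,*
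$$\mathcal R_n(m,\rho)\ge c\left\{n^{-1/2}+\Big(\frac{\rho}{nm\log n}\Big)^\beta\right\}.\tag{2}$$
*If $\rho\ge\rho_n^*$ and $m\ge C\log^7n$, then*
$$\mathcal R_n(m,\rho)\le C\left\{n^{-1/2}+\Big(\frac{\rho\log^4n}{nm}\Big)^\beta\right\}.\tag{3}$$
*For $\gamma<1/2$, the right side of (2), with $c$ depending also on $\gamma$, is a lower bound on the maximal expected length of any $m$-bit one-pass CI with coverage at least $1-\gamma$ on $\mathcal M(\rho)$.*

A root-$n$ risk therefore requires $m\gtrsim\rho n^\kappa/\log n$. For example, take $p=1$, $s=2/3$ and $\alpha=1$. Then $O(\log^7n)$ bits suffice over the non-exceptional laws. When ties are allowed, $n^{1/8}$ bits are necessary and sufficient up to logarithmic factors.

The guarantees of Luedtke and van der Laan concern one fixed law, and a minimax bound alone does not exclude guarantees of that kind. The next result does, and it allows several passes.

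**Theorem 2.** *Fix $\rho\in(0,1]$. Let $\hat\Psi_n$ be $m_n$-bit $r_n$-pass estimators with $r_nm_n=o(n^\kappa/\log n)$. There is an exceptional law $P\in\mathcal M(\rho)$, not depending on $n$, such that for every $t>0$,*
$$\limsup_{n\to\infty}\Pr\nolimits_P\big(\sqrt n\,|\hat\Psi_n-\Psi(P)|>t\big)\ge2/5.$$

## 4. Why exceptional laws need memory

This section is heuristic and is not used in the proofs.

### 4.1. Effects hidden among ties

Divide a tie region of probability $\rho$ into cells of side $h$. Smoothness allows an effect of size $h^s$ in any cell. The margin condition allows such effects in a fraction $h^{\alpha s}/\rho$ of the cells. Together they raise the optimal value by order $\varepsilon=h^{(1+\alpha)s}$. If their signs are random, they cancel when cells are pooled.

### 4.2. Watching a few cells at a time

To decide whether one cell carries an effect, we must watch the stream for about $h^{-(2s+p)}$ steps. With $m$ counters we can inspect about $nmh^{2s+p}$ cells in all. We are likely to meet an effect only if $nmh^{2s+p+\alpha s}\gtrsim\rho$, that is, if $\varepsilon\gtrsim\{\rho/(nm)\}^\beta$.

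To estimate the value, it is enough to sample the affected cells. A rule with small regret must locate most of them. This suggests that learning a good rule is wasteful when only the value is wanted.

## 5. Estimation and inference with little memory

### 5.1. Construction of the estimator

The inputs are $\rho$ and a tolerance $\varepsilon\in[n^{-1/2}/\log n,\ n^{-1/3}]$. The constants $C_1,\ldots,C_4$ are chosen in the Appendix. Every running sum rounds its summands to multiples of $n^{-2}$.

Let $\mathcal J_l$ be the partition of $[0,1)^p$ into dyadic cubes of side $h_l\triangleq2^{-l}$. For a cube $J$, let $J^*$ be the concentric cube with three times its side, and let $J'$ be its dyadic parent. Put
$$N_l\triangleq\lceil C_1h_l^{-2s}\log n\rceil,\qquad T_l\triangleq\lceil2Kh_l^{-p}N_l\rceil,\qquad\delta_l\triangleq C_2h_l^s.$$

A *probe* of $J\in\mathcal J_l$ watches the next $T_l$ observations and uses the first $N_l$ with $W\in J^*$. It is *void* if there are fewer. Otherwise it returns their mean $\bar Z$, the least squares polynomial $\hat b_J$ of degree $\nu$ for $Z$ on $W$, and the rule $d_J\triangleq\mathbf 1\{\hat b_J>\delta_l\}$ on $J$. A void probe or a singular fit gives $\hat b_J=0$. The normal equations are accumulated in coordinates centered at $J$ and scaled by $h_l$, so a probe takes $O(\log n)$ bits.

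Let $l_0$ be the first level with $h_l^{\alpha s}\le\log^{-3}n$, and let $L$ be the first with $h_l^{(1+\alpha)s}\le\varepsilon$. Define
$$q_l\triangleq\min\Big\{1,\frac{h_l^{\alpha s}\log^3n}{n\varepsilon^2}\Big\},\qquad m_l\triangleq\big\lceil C_4\{q_lh_l^{-p}(\rho+h_l^{\alpha u})+\log n\}\big\rceil.$$

**Pilot.** On the first $\ell_n\triangleq\lceil\sqrt n\rceil$ observations, probe all cubes of $\mathcal J_{l_0}$ simultaneously, and let $\hat d$ be the resulting rule. Let $\hat Q$ be the mean outcome by arm and cube, with value zero for empty cells.

**One-step term.** Let $\bar D_n$ and $\hat\sigma_n^2$ be the sample mean and variance of $\tilde D(\hat d,\hat Q)(O_i)$ over $i>\ell_n$.

**Corrections.** Run the levels $l=l_0+1,\ldots,L$ in parallel on the observations $i>\ell_n$. Level $l$ divides them into $\lfloor(n-\ell_n)/(6T_l)\rfloor$ rounds, each with three phases.

1. *Screening ($4T_l$ observations).* Select each $J\in\mathcal J_l$ independently with probability $q_l$. There are $m_l$ workers, and a free worker takes the next selected cube in a fixed order. It probes in turn the cubes of levels $j=0,\ldots,l$ that contain $J$. It discards $J$ as soon as a probe is void or gives $|\bar Z|>C_3h_j^u$, and otherwise keeps $J$. If time runs out, or more than $m_l$ cubes are kept, the round is abandoned and returns zero.
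2. *Fitting ($T_l$ observations).* Probe every kept cube $J$ and its parent simultaneously, obtaining $d_J$ and $d_{J'}$. When $l=l_0+1$, use $\hat d$ as $d_{J'}$.
3. *Evaluation ($T_l$ observations).* Return the average of $Z_iF(W_i)$, where $F\triangleq q_l^{-1}\sum_{J\text{ kept}}\mathbf 1_J\,(d_J-d_{J'})$. Then erase the kept cubes and their fits.

Let $\Gamma_l$ be the average of the values returned at level $l$. The estimator is
$$\hat\Psi_n\triangleq\bar D_n+\sum_{l=l_0+1}^L\Gamma_l.$$

**Theorem 3.** *For large $n$ and every $P\in\mathcal M(\rho)$,*
$$E_P\Big|\sum_l\Gamma_l-\{\Psi(P)-\Psi_{\hat d}(P)\}\Big|\lesssim\varepsilon.$$
*If $\rho\ge\rho_n^*$, the procedure uses $O\{\log^7n+\rho\,n^{-1}\varepsilon^{-1/\beta}\log^4n\}$ bits.*

### 5.2. Confidence interval and asymptotic efficiency

**Corollary 4.** *Let $\rho=\rho_n\ge\rho_n^*$ and $\varepsilon=n^{-1/2}/\log n$. The procedure uses $O\{(1+\rho_nn^\kappa)\log^7n\}$ bits. For each $v>0$, the coverage of*
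$$\hat\Psi_n\pm z_{1-\gamma/2}\,\hat\sigma_n/\sqrt n$$
*tends to $1-\gamma$ uniformly over $P\in\mathcal M(\rho_n)$ with $\sigma^2(P)\ge v$. At any fixed $P$ that lies in $\mathcal M(\rho_n)$ for all large $n$, we have $\hat\sigma_n^2\to\sigma^2(P)$ in probability and*
$$\hat\Psi_n-\Psi(P)=\frac1n\sum_{i=1}^nD^*(O_i)+o_P(n^{-1/2}).$$

At non-exceptional laws, $D^*$ is the canonical gradient in the nonparametric model [Luedtke and van der Laan (2016), Theorem 1]. The estimator is therefore regular and efficient there. When $\alpha(s+u)\ge p$, we may take $\rho_n=0$ and obtain this with $O(\log^7n)$ bits.

## 6. Comparison with the online one-step estimator

In a one-pass implementation of the online one-step estimator, the rule $d_t$ applied to $O_t$ is determined by the preceding state and the seed. Let $\bar R_n$ be the average regret of these rules over a fixed nonempty set of indices $t\le n$. If the estimated standard deviations in that procedure are bounded above, (C5) implies $\bar R_n=o_P(n^{-1/2})$. Standard counting and information arguments limit when this can hold uniformly.

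**Proposition 5.** *There is $c>0$ such that, for large $n$, every $m$-bit one-pass algorithm has $\sup_P\Pr_P(\bar R_n\ge cn^{-1/2})\ge c$ in each of the following cases:*

*(i) $m\le n^\kappa$, with the supremum over $\mathcal M(0)$;*

*(ii) $m\le n^{2\kappa}/\log n$, with the supremum over $\mathcal M(1)$.*

The table summarizes the memory requirements, omitting logarithmic factors from powers of $n$.

| Goal, uniformly over the model | No ties, $\mathcal M(0)$ | Ties allowed, $\mathcal M(1)$ |
|---|---|---|
| Root-$n$ inference by any method | polylogarithmic if $\alpha(s+u)\ge p$ | $n^\kappa$ |
| Condition (C5) | at least $n^\kappa$ | at least $n^{2\kappa}$ |

## 7. Discussion and future work

In the model studied here, exceptional laws leave the unconstrained rate unchanged but force polynomial memory. A method that satisfies (C5) uniformly needs, up to logarithmic factors, at least the square of the optimal amount.

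We have not settled the following points.

- The bounds (2) and (3) differ by logarithmic factors.
- When $s>1$, $\alpha(s+1)<p$ and $\rho<\rho_n^*$, Corollary 4 applied with $\rho_n^*$ saves a power of $n$ relative to $n^\kappa$. We do not know the optimal memory in this case.
- For several passes we prove only Theorem 2, not the full trade-off.
- The estimator uses $s,\alpha,K$ and $\rho$. We do not address adaptation to them.
- Like those of Audibert and Tsybakov (2007), our least favorable designs have disconnected support. Stronger design assumptions may change the answer.

## Appendix: Proofs

Write $H^2(F,G)=\int(\sqrt{dF}-\sqrt{dG})^2$, and let $I(\cdot\,;\cdot)$ denote mutual information in nats. We use $\mathrm{TV}^2\le H^2\le\mathrm{KL}\le\chi^2$ and Pinsker's inequality $\mathrm{TV}^2\le\mathrm{KL}/2$.

### A.1. A family of laws

For $i\ge1$, let $G_i=[2^{-i},2^{-i+1})^p$. Divide $G_i$ into cells whose side $a_i\le2^{-i}$, called its *mesh*, is a power of $1/2$. The *core* of a cell is the concentric closed cube with half its side. Let $W$ be uniform on the union of all cores. Whatever the meshes, $P_W(G_i)=(2^p-1)2^{-ip}$, and a core in $G_i$ has probability $(2^p-1)a_i^p$.

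Fix a smooth $\phi$ with compact support in $(-1/2,1/2)^p$ and equal to one on $[-1/4,1/4]^p$. Give each cell $J$, with center $w_J$, a coefficient $\theta_J\in\{-1,0,1\}$, and set
$$b(w)=\sum_i\sum_{J\subset G_i}\theta_J\,a_i^s\,\phi\{(w-w_J)/a_i\}.$$
Let $Y$ be binary with $\bar Q(a,w)=1/2+(a-1/2)b(w)$ on the support of $W$. Then $Z\in\{-1,1\}$ is independent of $A$ given $W$, and $\Psi(P)=1/2+E|b(W)|/2$.

Call $G_i$ *plain* if it consists of one cell with coefficient $1$. A plain cube contains no ties.

**Lemma 6.** *Suppose that each $G_i$ has at most $2a_i^{\alpha s-p}$ nonzero coefficients, as plain cubes do, and that no mesh occurs more than twice. Then (M1)–(M3) hold with a constant $K_0(p,s,\alpha)$.*

*Proof.* The density of $W$ on the cores is $2^p(2^p-1)$. Consider a ball of radius $t\le1$ about a point of a core in $G_i$.

- If $t\le4a_i$, it contains a cube of side $t/8$ within that core.
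- If $4a_i<t\le2^{-i+1}$, it contains at least $\{t/(6a_i)\}^p$ whole cells of $G_i$.
- If $t>2^{-i+1}$, it contains $[0,t]^p$, and hence some $G_j$ of side at least $t/4$.

The last argument also covers the origin, which is the only other support point. This proves (M1).

The rescaled bumps have disjoint supports and uniformly bounded $s$-Hölder norms, and their derivatives up to order $\nu$ tend uniformly to zero as $i\to\infty$. This gives (M2). Finally,
$$\Pr(0<|b(W)|\le t)\lesssim\sum_{i:\,a_i^s\le t}a_i^{\alpha s}\lesssim t^\alpha.\qquad\square$$

### A.2. Information bounds

The first lemma is a form of the inequality of Jayram (2009), as used by Braverman et al. (2016). We include its proof.

**Lemma 7.** *Split the input of a deterministic $r$-pass algorithm into consecutive blocks. Let $U_e$ list its $r$ states at the end of block $e$. For fixed data outside that block, let $H_e^2$ be the squared Hellinger distance between the laws of $U_e$ when the block is drawn from $P$ and from $P'$. Then the squared Hellinger distance between the laws of the final state under $P$ and $P'$ is at most $4\sum_eE_PH_e^2$.*

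*Proof.* Add empty blocks so that their number is a power of two. Let $\Pi$ list all the $U_e$. For a set $S$ of blocks, let $\psi_S(x)$ be the square root of $\Pr(\Pi=x)$ when the blocks in $S$ come from $P'$ and the rest from $P$.

The event $\{\Pi=x\}$ is a product of events, one for each block. Hence $\psi_S\psi_{S'}=\psi_{S\cup S'}\psi_\varnothing$ for disjoint $S,S'$. Since these are unit vectors,
$$\|\psi_{S\cup S'}-\psi_\varnothing\|=\|\psi_S-\psi_{S'}\|.$$
For a partition $S_1,\ldots,S_N$ with $N$ even,
$$\sum_{i<j}\|\psi_{S_i}-\psi_{S_j}\|^2\le N\sum_i\|\psi_{S_i}-\psi_\varnothing\|^2.$$
A uniformly random perfect matching contains each pair with probability $1/(N-1)$. Some way of merging the parts in pairs therefore multiplies $\sum_i\|\psi_{S_i}-\psi_\varnothing\|^2$ by at most $N/(N-1)$.

Start from singletons and merge until one part remains. The total factor is at most $\prod_{j\ge1}(1-2^{-j})^{-1}<4$. Finally, $\|\psi_{\{e\}}-\psi_\varnothing\|^2\le E_PH_e^2$, because $U_e$ and the other blocks determine $\Pi$. $\square$

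For the rest of this subsection, let $h$ be a power of $1/2$ and $i$ an index such that
$$n^{-1/2}/\log n\le\varepsilon_h\triangleq h^{(1+\alpha)s}\le n^{-1/3},\qquad\eta\triangleq2^{ip}h^{\alpha s}\le1/4.\tag{4}$$
Since $\alpha s<p$, this implies $h\le2^{-i}$. Give $G_i$ mesh $h$, and fix the other cubes.

The cores of $G_i$ are $\Omega_1,\ldots,\Omega_k$, where $k=2^{-ip}h^{-p}$. Each has probability $\mu=(2^p-1)h^p$. Let $P_\theta$ be the law with coefficients $\theta\in\{-1,0,1\}^k$ on $G_i$, so that $b=\Delta\theta_j$ on $\Omega_j$ with $\Delta=h^s$. In particular, $P_0$ denotes the law with $\theta=0$.

Under the prior $\pi$, the $\theta_j$ are independent and equal each of $\pm1$ with probability $\eta/2$. Let $N(\theta)$ count the nonzero coordinates. Put
$$\Lambda=3\log n,\qquad T=\lfloor1/(\mu\Delta^2\Lambda)\rfloor,\qquad B=\lceil n/T\rceil.$$
For large $n$, (1) and the range of $\varepsilon_h$ give
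$$nh^{2s+p}\ge1,\qquad\Lambda\Delta\le1,\qquad e^\Lambda\ge k/\eta,\qquad B\asymp nh^{2s+p}\log n.\tag{5}$$
Also $k\eta=h^{\alpha s-p}\ge n^{2\kappa/3}$. Chebyshev's inequality then gives, uniformly under (4),
$$\pi\{k\eta/2\le N(\theta)\le2k\eta\}\to1.\tag{6}$$

**Lemma 8.** *Let $U$ be a function of at most $T$ observations that takes at most $2^m$ values. Let $F_\theta$ be its law under $P_\theta$.*

*(a) If $\theta\sim\pi$, then $I(\theta;U)\lesssim\eta m$.*

*(b) For every $\theta$ and either sign, $\sum_{j:\theta_j=0}H^2(F_{\theta\pm\mathbf e_j},F_\theta)\lesssim m$, where $\mathbf e_j$ is the $j$th unit vector.*

*Proof.* In (a) draw $\theta$ from $\pi$, and in (b) hold it fixed. Let $X_j$ list the values of $Z$ observed in $\Omega_j$. Let $\mathcal G$ be generated by all covariates, all treatments and the remaining values of $Z$. Then $\mathcal G$ is independent of $\theta$, and the pairs $(\theta_j,X_j)$ are independent given $\mathcal G$.

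Put $V_j=(U,(\theta_{j'},X_{j'})_{j'<j})$. The chain rule gives $\sum_jI(X_j;V_j\mid\mathcal G)\le m$.

Let $f_j\ge0$ be a function of $(X_j,\mathcal G)$ with $E[f_j\mid\mathcal G]=1$. Write it as $f_j\mathbf 1\{f_j\le16\}+f_j\mathbf 1\{f_j>16\}$. Applying Pinsker's inequality to the first part and Jensen's inequality to the second gives
$$\sum_jE\big(E[f_j\mid V_j,\mathcal G]-1\big)^2\le256m+2\sum_jE[f_j^2;\,f_j>16].\tag{7}$$

The likelihood ratio of $\theta_j=\pm1$ against $\theta_j=0$ is $\lambda_j^\pm=\prod_{t:W_t\in\Omega_j}(1\pm\Delta Z_t)$. Since $\Lambda\Delta\le1$,
$$E[(\lambda_j^\pm)^\Lambda\mid\theta_j=0]\le\{1+\mu(\cosh(\Lambda\Delta)-1)\}^T\le e^{T\mu\Lambda^2\Delta^2}\le e^\Lambda.$$
As $8>e^2$, it follows from (5) that
$$E[(\lambda_j^\pm)^2;\,\lambda_j^\pm>8\mid\theta_j=0]\le e^{-2(\Lambda-2)}e^\Lambda\le e^4\eta/k.\tag{8}$$

For (b), take $f_j=\lambda_j^\pm$ if $\theta_j=0$ and $f_j=1$ otherwise. The likelihood ratio of $F_{\theta\pm\mathbf e_j}$ to $F_\theta$ is $E[\lambda_j^\pm\mid U]$. By Jensen's inequality, (7) and (8), the $\chi^2$ divergences sum to $O(m)$.

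For (a), take
$$f_j^\pm=\frac{\Pr(\theta_j=\pm1\mid X_j,\mathcal G)}{\eta/2}=\frac{\lambda_j^\pm}{1-\eta+\eta(\lambda_j^++\lambda_j^-)/2}\le\min(2\lambda_j^\pm,\,2/\eta).$$
A change of measure and (8) give
$$E[(f_j^\pm)^2;\,f_j^\pm>16]\le(2/\eta)\,E[\lambda_j^\pm;\,\lambda_j^\pm>8\mid\theta_j=0]\le2e^4/k.$$
Thus $g_j^\pm\triangleq E[f_j^\pm\mid V_j,\mathcal G]-1$ satisfies $\sum_jE(g_j^\pm)^2\lesssim m$.

Given $(X_j,\mathcal G)$, the variable $V_j$ is independent of $\theta_j$. Hence $\Pr(\theta_j=\pm1\mid V_j,\mathcal G)=(\eta/2)(1+g_j^\pm)$. The $\chi^2$ divergence of this posterior from the prior is
$$\frac\eta2\{(g_j^+)^2+(g_j^-)^2\}+\frac{\eta^2(g_j^++g_j^-)^2}{4(1-\eta)}\le\eta\{(g_j^+)^2+(g_j^-)^2\}.$$
Therefore
$$I(\theta;U)\le I(\theta;U\mid\mathcal G)\le\sum_jI(\theta_j;V_j\mid\mathcal G)\lesssim\eta m.\qquad\square$$

**Lemma 9.** *For an $m$-bit $r$-pass algorithm, let $\Sigma_\theta$ be the joint law of its seed and final state under $P_\theta$. For large $n$ there is $\theta$ with $N(\theta)\le2h^{\alpha s-p}$ such that $\Psi(P_\theta)-\Psi(P_0)\ge\varepsilon_h/4$ and*
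$$H^2(\Sigma_\theta,\Sigma_0)\lesssim2^{ip}\Big\{rm\,n\varepsilon_h^{1/\beta}\log n+\mathbf 1\{r>1\}\frac{n\varepsilon_h^2}{\log n}\Big\}.\tag{9}$$

*Proof.* We have $\Psi(P_\theta)-\Psi(P_0)=N(\theta)\mu\Delta/2$. By (6), it suffices to bound the $\pi$-average of the left side of (9). For this we may condition on the seed.

Apply Lemma 7 with $P=P_0$, $P'=P_\theta$ and $B$ blocks of length at most $T$. The data outside a given block are then drawn from $P_0$, independently of $\theta$. Fix these data. Let $F_\theta$ be the law of the $rm$-bit list $U_e$, and let $\bar F=\int F_\theta\,d\pi$. By Lemma 8(a),
$$\int H^2(F_\theta,F_0)\,d\pi\le2I(\theta;U_e)+2H^2(\bar F,F_0)\lesssim\eta rm+H^2(\bar F,F_0).$$
We bound the last term in two ways.

*One pass.* Here we follow the idea of Diakonikolas et al. (2019). Let $S_t$ be the state after $t$ observations of the block, so that $S_0$ is fixed. Under the mixture, put $\bar\theta=E[\theta\mid S_{t-1}]$. Given $S_{t-1}$, the next observation has density $1+\Delta Z\sum_j\bar\theta_j\mathbf 1_{\Omega_j}(W)$ with respect to $P_0$. Its KL divergence from $P_0$ is thus at most $\mu\Delta^2\|\bar\theta\|_2^2$.

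By Pinsker's inequality, independence of the $\theta_j$ and Lemma 8(a),
$$E\|\bar\theta\|_2^2\le2\sum_jI(\theta_j;S_{t-1})\le2I(\theta;S_{t-1})\lesssim\eta m.$$
The chain rule and data processing, applied at each step, give
$$\mathrm{KL}(\bar F\|F_0)\lesssim T\mu\Delta^2\eta m\le\eta m.$$

*Several passes.* We compare the laws of the whole block. For independent $\theta,\theta'\sim\pi$,
$$1+\chi^2(\bar F\|F_0)\le E(1+\mu\Delta^2\langle\theta,\theta'\rangle)^T\le\{1+\eta^2(\cosh(T\mu\Delta^2)-1)\}^k\le e^{k\eta^2/\Lambda^2}.$$
Since $\min(2,e^x-1)\le2x$, this gives $H^2(\bar F,F_0)\le2k\eta^2/\Lambda^2$.

Now sum over the blocks. By (5), $B\eta\asymp2^{ip}n\varepsilon_h^{1/\beta}\log n$ and $Bk\eta^2/\Lambda^2\asymp2^{ip}n\varepsilon_h^2/\log n$. $\square$

### A.3. Proofs of the lower bounds

*Proof of (2) and of the bound on CI length.* Suppose that the optimal values at two laws differ by $g$, and that the laws of the output are within $\omega$ in total variation. At one of the two laws, an estimator errs by at least $g/2$ with probability at least $(1-\omega)/2$. A CI that is valid at both has length at least $g$ with probability at least $1-2\gamma-\omega$. It therefore suffices to find such pairs for any small fixed $\omega$.

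For the term $n^{-1/2}$, make all cubes plain and shift $\bar Q$ by a small multiple of $n^{-1/2}$. Both laws lie in $\mathcal M(0)$. Since $\bar Q$ is bounded away from 0 and 1, the KL divergence between the full samples is as small as we wish.

For the second term we may assume $\rho>0$. Let $i$ be the first index with $P_W(G_i)\le\rho$, so that $2^{ip}\le4^p/\rho$. Make the other cubes plain. For a small constant $c_1$, let $h$ be the largest power of $1/2$ with
$$\varepsilon_h\le c_1\{\rho/(nm\log n)\}^\beta.$$
If $\varepsilon_h<n^{-1/2}$, the first pair already suffices. Otherwise $\varepsilon_h$ lies in the range in (4), so $nh^{2s+p}\ge1$ and
$$\eta\le4^p\rho^{-1}n\varepsilon_h^{1/\beta}\le4^pc_1^{1/\beta}\le1/4.$$
Lemma 9 with $r=1$ gives two laws whose values differ by at least $\varepsilon_h/4$ and for which $H^2\lesssim c_1^{1/\beta}$. Both lie in $\mathcal M(\rho)$ by Lemma 6. $\square$

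*Proof of Theorem 2.* Start with all cubes plain, and choose $i_1$ with $\sum_{i\ge i_1}P_W(G_i)\le\rho$. At stage $j$ we change only $G_{i_j}$.

For each $n$, let $h$ be the smallest power of $1/2$ with $\varepsilon_h\ge8jn^{-1/2}$. With $j$ and $i_j$ fixed, (4) eventually holds. The right side of (9) tends to zero, because $n\varepsilon_h^{1/\beta}=O(n^{-\kappa})$ and $n\varepsilon_h^2=O(1)$. Choose $n_j>n_{j-1}$ so large that Lemma 9 gives total variation at most $1/10$ and that $h$ is smaller than the meshes chosen at earlier stages.

The two values differ by at least $2jn_j^{-1/2}$. At one of the two laws, therefore, $\hat\Psi_{n_j}$ errs by at least $jn_j^{-1/2}$ with probability at least $0.45$. Keep that law, and choose $i_{j+1}>i_j$ with
$$\sum_{i\ge i_{j+1}}P_W(G_i)\le1/(20n_j).$$

Let $P$ be the law obtained after all stages. It lies in $\mathcal M(\rho)$ by Lemma 6. It is exceptional, because at least half of the coefficients on $G_{i_1}$ vanish.

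The changes after stage $j$ alter probabilities for a sample of size $n_j$ by at most $1/20$, and alter the value by at most $1/(20n_j)$. Hence, for every $j$,
$$\Pr\nolimits_P\big(\sqrt{n_j}\,|\hat\Psi_{n_j}-\Psi(P)|\ge j-1\big)\ge2/5.\qquad\square$$

*Proof of Proposition 5.* For a small constant $c_1$, let $h$ be the largest power of $1/2$ with $\varepsilon_h\le c_1n^{-1/2}$. One cube $G_i$ has mesh $h$, and the others are plain. Define $k,\mu,\Delta$ as above.

For a suitable prior we show that, at every time and for every seed, the part of the regret arising on $G_i$ has expectation at least
$$\mu\Delta\,EN(\theta)/4\asymp\varepsilon_h.\tag{10}$$

(i) Let $i$ be the first index with $2^{-ip}\le h^{\alpha s}$. Then $2^{-p}h^{\alpha s-p}<k\le h^{\alpha s-p}=\varepsilon_h^{-2\kappa}$, so $k\ge8m$ for small $c_1$. Draw $\theta$ uniformly from $\{-1,1\}^k$. All these laws lie in $\mathcal M(0)$.

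If $x_j$ is the mean of $2d_t-1$ on $\Omega_j$, the regret on $G_i$ is $\mu\Delta(k-\langle\theta,x\rangle)/2$. The vector $x\in[-1,1]^k$ takes at most $2^m$ values. The sub-Gaussian maximal inequality gives $E\langle\theta,x\rangle\le\sqrt{2km\log2}\le k/2$, which proves (10).

(ii) Take $i=1$ and $\theta\sim\pi$, so that (4) holds. Let $\tau_j^\pm$ be the total variation distance between the laws of the current state when coordinate $j$ of $\theta$ is set to $\pm1$ and to $0$. Lemmas 7 and 8(b) give $\sum_{j:\theta_j=0}(\tau_j^\pm)^2\lesssim Bm$. Since $\tau_j^\pm$ does not depend on $\theta_j$,
$$\frac1k\sum_jE(\tau_j^\pm)^2\lesssim\frac{Bm}k\lesssim n^{1+2\kappa}h^{2s+2p}=(n\varepsilon_h^2)^{1+2\kappa}\le c_1^2.$$
For small $c_1$, this gives $\sum_jE\tau_j^\pm\le k/4$. The expected regret on $G_i$ is at least
$$(\mu\Delta\eta/2)\sum_j(1-E\tau_j^+-E\tau_j^-),$$
which proves (10).

In both cases, the time-averaged regret on $G_i$ is at most $\mu\Delta N(\theta)$, and $EN^2\le2(EN)^2$. By the Paley–Zygmund inequality, it is at least $\mu\Delta EN/8$ with probability at least $1/128$. In case (ii), (6) and Lemma 6 show that the prior gives probability $o(1)$ to laws outside $\mathcal M(1)$. The result follows. $\square$

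### A.4. Proofs of the upper bounds

For large $n$, (1) gives $l_0<L\lesssim\log n$, $T_{l_0}\le\ell_n$, $h_L^s\ge1/n$ and $T_L\le n^{1-c}$ for some $c>0$. Also $q_l\ge1/n$ and $\sum_lm_l\le n$.

Call $J\in\mathcal J_l$ *occupied* if $P_W(J)>0$. By (M1), an occupied cube has $P_W(J^*)\ge h_l^p/K$. A probe with $P_W(J^*)=0$ is almost surely void.

**Lemma 10.** *The constants $C_1,C_2$ can be chosen as follows. Let $l\le L$ and $J\in\mathcal J_l$ with $P_W(J^*)>0$, and run a probe of $J$ without its time limit. With probability at least $1-n^{-10}$:*

*(a) $\sup_{J^*}|\bar Z-b|\le C_2h_l^u$;*

*(b) if $J$ is occupied, the probe ends within $T_l$ steps and $\sup_J|\hat b_J-b|\le\delta_l$.*

*Proof.* The observations used are i.i.d. from $P(\cdot\mid W\in J^*)$. Since $b$ varies by $O(h_l^u)$ on $J^*$, Hoeffding's inequality gives (a).

For occupied $J$, the number of visits to $J^*$ in $T_l$ steps is binomial with mean at least $2N_l$. It falls below $N_l$ with probability at most $e^{-N_l/4}$.

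The rescaled covariate has conditional density at most $K^2$ on $[-3/2,3/2]^p$. Let $x$ be its vector of monomials of degree at most $\nu$. By compactness of the unit sphere, there is $t>0$ such that, for every unit vector $a$, the set $\{|a^\top x|\le t\}$ has Lebesgue measure at most $1/(2K^2)$ in this cube. Hence $Exx^\top$ has least eigenvalue at least $t^2/2$.

Let $a_0^\top x$ be the Taylor polynomial of $b$ at the center of $J$. Then $x(Z-a_0^\top x)$ is bounded and has mean $O(h_l^s)$. For large $C_1$, Hoeffding's inequality shows that, outside probability $n^{-11}$, its sample mean is $O(h_l^s)$ and the sample Gram matrix has least eigenvalue at least $t^2/4$. Rounding changes both by $O(n^{-2})$. The normal equations therefore give coefficients within $O(h_l^s)$ of $a_0$, which proves (b). $\square$

*Proof of Theorem 3.* Let $\mathcal E_l=\{w:0<b(w)\le2\delta_l\}$. By (M3), $P_W(\mathcal E_l)\lesssim h_l^{\alpha s}$. Call a fit on $J\in\mathcal J_l$ *accurate* if $\sup_J|\hat b_J-b|\le\delta_l$. An accurate fit satisfies
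$$d_J=d^*\quad\text{on }J\setminus\mathcal E_l.\tag{11}$$
In particular, it assigns treatment 0 at every tie.

At most $3n^2$ probes are run. Each starts at a stopping time, on a cube determined by the past and the seed. By a union bound, the conclusions of Lemma 10 hold for all of them outside probability $3n^{-8}$. We work on this event in Step 1.

*Step 1: screening.* Take $C_3=(2^{s+1}+1)C_2$. Suppose that an occupied $J\in\mathcal J_l$ meets $\mathcal E_{l-1}$. For $j\le l$, the level-$j$ cube containing $J$ is occupied and has a point where $|b|\le2^{s+1}C_2h_j^u$. By Lemma 10, $J$ is not discarded.

Call $J\in\mathcal J_j$ *near* if $P_W(J^*)>0$ and $\sup_{J^*}|b|\le(C_2+C_3)h_j^u$. Only near cubes pass a screening probe. For a near cube, take the ball of radius $h_j$ about a support point in $J^*$. It has probability at least $h_j^p/K$, and $|b|\lesssim h_j^u$ on it. These balls have bounded overlap. By (M3) and (M4), the near cubes form a fraction $O(\rho+h_j^{\alpha u})$ of $\mathcal J_j$.

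The time spent screening $J\in\mathcal J_l$ is at most the nonrandom number
$$t(J)=T_0+\sum_{j=1}^lT_j\,\mathbf 1\{\text{the level-}(j-1)\text{ cube containing }J\text{ is near}\}\le3T_l.$$
Since $T_j\asymp h_j^{-p-2s}\log n$ and $\alpha u<p$, summing a geometric series gives
$$\sum_{J\in\mathcal J_l}t(J)\lesssim h_l^{-p}(\rho+h_l^{\alpha u})T_l.$$

A sum of independent $[0,1]$-valued variables exceeds twice its mean plus $10\log n$ with probability at most $n^{-10}$. Thus, for large $C_4$ and outside probability $2n^{-10}$ per round, at most $m_l$ near cubes are selected and the total screening work is at most $m_lT_l$.

All workers are busy until the last job starts. That job therefore starts by time $T_l$ and ends by time $4T_l$. We conclude that, outside an event of probability $n^{-7}$, all probes satisfy Lemma 10 and no round is abandoned.

*Step 2: idealized rounds.* Condition on a pilot that is accurate on all occupied cubes. For the analysis, continue each fitting phase with its own auxiliary i.i.d. sequence.

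For each occupied cube $J$ of level $l$ or $l-1$, let $\tilde d_J$ be the rule from a probe without time limit that starts with the fitting phase. Replace it by $d^*$ if the fit is inaccurate. At level $l_0$, put $\tilde d_J=\hat d$. Then (11) always holds for $\tilde d_J$, and the law of $\tilde d_J$ does not depend on which round or level uses it.

Let $\xi_J$ indicate that $J$ is selected, and define
$$\tilde F=q_l^{-1}\sum_{J\in\mathcal J_l\text{ occupied}}\xi_J\mathbf 1_J\,(\tilde d_J-\tilde d_{J'}).$$
This function vanishes outside $\mathcal E_{l-1}$. On the good event of Step 1, $F=\tilde F$ holds $P_W$-almost everywhere, because discarded occupied cubes do not meet $\mathcal E_{l-1}$.

Define $\tilde\Gamma_l$ with $\tilde F$ in place of $F$ and without rounding. Since $|F|,|\tilde F|\le n$, replacing $\sum_l\Gamma_l$ by $\sum_l\tilde\Gamma_l$ and ignoring inaccurate pilots changes the expected error by $O(1/n)$. The idealized rounds of one level are i.i.d.

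*Step 3: bias.* For $w$ in an occupied $J\in\mathcal J_l$, let $\bar d_l(w)=E\tilde d_J(w)$. Selection, fitting and evaluation are independent, so
$$E\tilde\Gamma_l=\int b\,(\bar d_l-\bar d_{l-1})\,dP_W.$$
These means telescope to $\int b(\bar d_L-\hat d)\,dP_W$. By (11), this differs from $\Psi(P)-\Psi_{\hat d}(P)$ by at most $2\delta_LP_W(\mathcal E_L)\lesssim\varepsilon$.

*Step 4: variance.* The variance of one idealized round is at most
$$T_l^{-1}E\!\int\tilde F^2\,dP_W+\operatorname{Var}\sum_JX_J,\qquad X_J\triangleq\int_Jb\tilde F\,dP_W.$$
The first term is at most $P_W(\mathcal E_{l-1})/(q_lT_l)$.

The variable $X_J$ depends only on $\xi_J$ and on the subsequence of fitting observations that fall in $(J')^*$. The subsequences of an infinite i.i.d. sequence that fall in disjoint sets are independent. Each $X_J$ is therefore uncorrelated with all but a bounded number of the others. Using $P_W(J)\le Kh_l^p$,
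$$\operatorname{Var}\sum_JX_J\lesssim\sum_JEX_J^2\lesssim q_l^{-1}h_l^{2s}\sum_JP_W(J\cap\mathcal E_{l-1})^2\lesssim q_l^{-1}h_l^{2s+p+\alpha s}.$$

Both terms are $O\{h_l^{\alpha s}\log n/(q_lT_l)\}$. Averaging over order $n/T_l$ rounds gives
$$\operatorname{Var}\tilde\Gamma_l\lesssim\frac{h_l^{\alpha s}\log n}{q_ln}\le\frac{h_l^{\alpha s}\log n}n+\frac{\varepsilon^2}{\log^2n}.$$
By the choice of $l_0$, the standard deviations sum to $O(n^{-1/2}/\log n+\varepsilon)=O(\varepsilon)$. Minkowski's inequality, which needs no independence between levels, now gives the error bound.

*Step 5: memory.* The pilot takes $O(h_{l_0}^{-p}\log n)=O(\log^7n)$ bits, since $p<2\alpha s$. Level $l$ stores $O(m_l)$ probes, cube labels and counters. In total the levels take order
$$\log^3n+\frac{\log^4n}{n\varepsilon^2}\sum_{l\le L}h_l^{\alpha s-p}(\rho+h_l^{\alpha u})$$
bits. We have $\varepsilon^{-2}h_L^{\alpha s-p}\asymp\varepsilon^{-1/\beta}$, so the terms containing $\rho$ contribute $O(\rho n^{-1}\varepsilon^{-1/\beta}\log^4n)$.

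If $\alpha(s+u)\ge p$, the remaining sum is $O(\log n)$. It contributes $O(\log^7n)$ because $n\varepsilon^2\ge\log^{-2}n$. Otherwise $u=1$, and the remaining sum is $O(h_L^{\alpha s-p}h_L^\alpha)$. This is absorbed by the terms containing $\rho$, because $h_L^\alpha\le\rho_n^*\le\rho$. $\square$

*Proof of (3).* Given the pilot, $\bar D_n$ averages bounded i.i.d. variables with mean $\Psi_{\hat d}(P)$. By Theorem 3, the risk of $\hat\Psi_n$ is $O(n^{-1/2}+\varepsilon)$. Take
$$\varepsilon=\max\big[n^{-1/2},\ \{C'\rho\log^4n/(nm)\}^\beta\big]$$
with $C'$ large. This is at most $n^{-1/3}$ for large $n$, and the memory is at most $m$ when $m\ge C\log^7n$. $\square$

*Proof of Corollary 4.* The memory bound follows from $n^{-1}\varepsilon^{-1/\beta}=n^\kappa\log^{1/\beta}n$ and $1/\beta<3$. By Theorem 3, uniformly over the model,
$$\hat\Psi_n-\Psi(P)=\bar D_n-\Psi_{\hat d}(P)+o_P(n^{-1/2}).\tag{12}$$
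Outside probability $n^{-7}$, (11) gives $P_W(\hat d\ne d^*)\lesssim\log^{-3}n$.

Condition on such a pilot. The difference $\tilde D(\hat d,\hat Q)-\tilde D(\hat d,\bar Q)$ is a function of $(A,W)$ with conditional mean zero given $W$. It is therefore uncorrelated with $\tilde D(\hat d,\bar Q)$, and
$$\operatorname{Var}\tilde D(\hat d,\hat Q)\ge\operatorname{Var}\tilde D(\hat d,\bar Q)\ge\sigma^2(P)-O(\log^{-3}n).$$
The summands are bounded, so $\hat\sigma_n^2$ is uniformly consistent for the variance on the left. The Berry–Esseen theorem and (12) give the uniform coverage.

Now fix $P$. The population means of $Y$ by arm and level-$l_0$ cube converge to $\bar Q$ in $L^2(P)$, by martingale convergence. Their estimates have expected squared $L^2(P)$ error $O(h_{l_0}^{-p}/\ell_n)=o(1)$. Hence $\tilde D(\hat d,\hat Q)\to\tilde D(d^*,\bar Q)$ in $L^2(P)$, in probability, and so $\hat\sigma_n^2\to\sigma^2(P)$. Chebyshev's inequality given the pilot, together with (12) and $\ell_n=o(n)$, gives the linear expansion. $\square$
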